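# Policy Evaluation from Truncated Rollouts: One Averaged Temporal Difference Attains the Minimax Bellman Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parsimonious kernel gradient temporal difference (PKGTD) method of Koppel et al. multiplies the residual gradient direction by one scalar, an exponential average of past temporal differences with weight $\beta$. We ask how much of the double sampling bias this scalar can remove. Along a trajectory, the worst-case Bellman error that remains is of order $\sigma^2(\beta-1+\gamma)^2/(1-\gamma+\gamma\beta)^2$, where $\sigma^2$ is the noise variance and $\gamma$ is the discount factor. It vanishes exactly when $\beta=1-\gamma$. We then consider $n$ rollouts truncated after $\ell$ steps, for a value function of kernel norm at most $B$. Writing $H=1/(1-\gamma)$, we prove that for $\gamma\ge1/2$ and $H\sigma^2\le B^2$ the minimax Bellman error is, up to universal constants,

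$$\frac{B^2}{n}+\sigma^2\min\Big\{1,\ \frac H\ell\log\Big(1+\frac{B^2}{H\sigma^2}\Big)\Big\}.$$

PKGTD attains this rate, while residual gradient, temporal difference and gradient temporal difference learning miss it by unbounded factors. No mixing, coverage, completeness or smoothness of the dynamics is assumed.

## I. Markov Decision Processes

Fix a policy $\pi$ in a Markov decision process (MDP) with state space $\mathcal X\subset\mathbb R^p$ and discount factor $\gamma\in(0,1)$. From state $x$, the agent collects a possibly random reward $r$ and moves to a state $y$, with joint law $\mathbb P^\pi(\cdot\mid x)$. The value function $V^\pi$ is the bounded fixed point of the Bellman operator $(\mathscr BV)(x)=\mathbb E[r+\gamma V(y)\mid x]$. We measure an estimate $V$ by its *Bellman error* under a state distribution $\mu$,

$$\mathcal E_\mu(V)=\int(\mathscr BV-V)^2\,d\mu. \tag{1}$$

Koppel, Warnell, Stump, Stone and Ribeiro [1] proposed PKGTD to minimize (1) over a reproducing kernel Hilbert space (RKHS). Its distinctive feature is that a single scalar stands in for the whole function $\mathscr BV-V$. Their analysis takes independent transitions, whereas their experiment uses trajectories. Between these two models lie rollouts that are cut off after $\ell$ steps and restarted elsewhere. We ask what the scalar achieves on such data, and whether any method can achieve more.

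**Challenges** The gradient of (1) contains a product of two conditional expectations. The residual gradient method [2] uses one transition for both, and incurs an error of the order of the noise variance $\sigma^2$. With isolated transitions in a large state space, the Bellman error cannot in general be minimized by any method [3, Sec. 11.6], [4, Thm. 5.1]. Known remedies need a second function class that represents conditional means [5]–[7], a partial form of such completeness [8], or slowly varying dynamics [9].

Temporal difference (TD) learning [10] avoids this bias. Its finite-sample theory, however, uses stationary samples or a mixing trajectory [11]–[13], and its worst-case theory uses sequences that are not interrupted [14]. On truncated rollouts TD can diverge. Its stable gradient variants [15] can stall even when the dynamics are deterministic (Section V). Recent work on trajectory data under realizability [16], [17] concerns complete episodes from a different policy, and estimates the return rather than (1).

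**Contributions** We first identify what PKGTD computes (Proposition 1). Along a trajectory, and with $\beta=1-\gamma$, its residual gradient steps telescope into TD steps. We then bound its error for every $\beta$, on streams with arbitrary restart states (Theorem 1). Each restart costs $\sigma^2H$ times a logarithm, although the algorithm is never told that a restart has occurred.

Our main result is that this cost is optimal among all estimators, at every rollout length (Theorems 2 and 3). The classical methods give $\sigma^2$ or $B^2/\ell$ as $n\to\infty$, whereas the optimal dependence on $B$ is logarithmic. To our knowledge, neither this upper bound nor a lower bound for $\ell>1$ was known.

Several ingredients have precedents. Baird [2] interpolates between TD and residual gradient by mixing their directions, without averaging over time. A recursively filtered temporal difference appears in the second-order Gaussian process method of [18]. Lemma 1 below is a positive-real argument of the kind used in recursive identification [19]. Lemma 2 adapts the limit that a non-minimum-phase zero places on minimum variance control [20]. The lower bound hides structure in a large state space, as in [4], [21], and uses geometric amplification, as in [22].

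## II. Policy Evaluation from Rollouts

Let $\mathcal H$ be an RKHS with kernel $\kappa$, norm $\|\cdot\|$ and feature map $\phi(x)=\kappa(x,\cdot)$. The data are transitions $(x_t,r_t,y_t)$, $t=0,\dots,T-1$. Let $\mathcal F_t$ contain $x_t$ and everything that precedes it. Given $\mathcal F_t$, the pair $(r_t,y_t)$ has law $\mathbb P^\pi(\cdot\mid x_t)$.

A *rollout stream* is one whose time indices are divided in advance into consecutive intervals of lengths $\ell_1,\dots,\ell_n$, with $x_{t+1}=y_t$ inside each interval. The first state of each interval may depend on the past in any way.

The statistical problem is the special case of $n$ independent rollouts of length $\ell$ from a common initial law $\mu_0$. With $\mathsf P$ the state transition kernel, the sampled states have distribution $\mu=\ell^{-1}\sum_{k<\ell}\mu_0\mathsf P^k$. Define

$$\mathcal R(n,\ell)=\inf_{\hat V}\ \sup_{\mathbb P^\pi,\,\mu_0}\ \mathbb E\,\mathcal E_\mu(\hat V). \tag{2}$$

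The supremum is over MDPs satisfying Assumption 2 below. The infimum is over all estimators, with unrestricted memory and with outputs not necessarily in $\mathcal H$. The sampling model analyzed in [1] is $\ell=1$.

## III. Functional Quasi-Gradient Along a Trajectory

Write $\psi_t=\phi(x_t)-\gamma\phi(y_t)$, and let $\delta_t(V)=r_t-\langle V,\psi_t\rangle$ be the temporal difference. We study PKGTD with constant step-sizes and no regularizer.

**Algorithm 1 (PKGTD [1]).** Set $V_0=0$ and $z_0=0$. For $t=0,1,\dots$, compute

$$z_{t+1}=(1-\beta)z_t+\beta\,\delta_t(V_t),\qquad V_{t+1}=\Pi_K\big[\mathcal C_t(V_t+\alpha z_{t+1}\psi_t)\big]. \tag{3}$$

Here $\Pi_K$ projects onto the ball of radius $K$, enforcing the norm bound stipulated in [1]. The compression $\mathcal C_t$ is any non-anticipating map that moves its argument by at most $\epsilon$. Kernel matching pursuit is one example. The scalar $z_t$ is never reset.

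Throughout, we use the notation

$$H=\frac1{1-\gamma},\qquad \rho=1-\beta,\qquad \eta=\alpha\beta,\qquad \Delta=\frac{|\gamma-\rho|}{1-\gamma\rho}.$$

A temporal difference observed at time $0$ enters the step at time $k$ with weight $\eta\rho^k$. On a stationary stream, the mean direction is therefore

$$h(V)=\sum_{k\ge0}\rho^k\,\mathbb E[\delta_0(V)\psi_k].$$

Along a trajectory these directions telescope:

$$\sum_{k\ge0}\rho^k\psi_k=\phi(x_0)+(\rho-\gamma)\sum_{k\ge0}\rho^k\phi(x_{k+1}). \tag{4}$$

The bias comes from the future states in (4), which are correlated with the noise in $\delta_0$. They all disappear when $\rho=\gamma$.

**Proposition 1.** *Let Assumption 1 below hold, and let the stream be stationary and ergodic with bounded rewards. Fix $\beta\in(0,1]$, and suppose $h(V^\circ)=0$ with $\|V^\circ\|\le K$. If $T\to\infty$ with $\alpha\to0$, $\alpha T\to\infty$ and $\epsilon/\alpha\to0$, then*

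$$\frac1T\sum_{t<T}\mathbb E\,\mathcal Q(V_t-V^\circ)\to0,\qquad\text{where }\mathcal Q(f):=\mathbb E\langle f,\psi_0\rangle^2 .$$

*The roots of $h$ are as follows.*

1. *For independent transitions, they are the minimizers of $\beta\,\mathbb E[\delta_0(V)^2]+(1-\beta)(\mathbb E\,\delta_0(V))^2$.*
2. *For a trajectory and $\beta=1-\gamma$, they are the TD fixed points: $\mathbb E[\delta_0(V)\phi(x_0)]=0$.*
3. *For a trajectory with stationary law $\mu$ on a finite space, with $\mathcal H$ containing all functions, they are the stationary points of*
$$\mathcal E_\mu(V)+(1-\rho/\gamma)\,\mathbb E\operatorname{Var}(\delta_0(V)\mid x_0).$$

The proof is in Appendix A. In item 3 the variance term is the double sampling bias. Averaging multiplies it by $1-\rho/\gamma$, which equals one at $\beta=1$ and changes sign at $\beta=1-\gamma$.

**Remark 1 (Independent transitions).** Item 1 shows that on independent data the scalar averages across states, and does not track the conditional mean at the current state. Zhu and Ying [9, Sec. 2.2] raise this objection to scalar compositional methods in general. In [1], the proof of Lemma 1(iii) bounds the difference of two successive conditional means by a multiple of $\|V_t-V_{t-1}\|$, although they are taken at different states. We therefore do not use the convergence theorems of [1].

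## IV. Convergence Analysis

### A. Technical Assumptions and Definitions

**Assumption 1.** The set $\mathcal X$ is compact, $\kappa$ is continuous, and $\kappa(x,x)\le1$.

**Assumption 2.** We have $V^\pi\in\mathcal H$ and $\|V^\pi\|\le B$. For all $x$, $\operatorname{Var}(r+\gamma V^\pi(y)\mid x)\le\sigma^2$.

The next condition is needed only for lower bounds.

**Assumption 3.** Some $g\in\mathcal H$ with $\|g\|\le1$ takes each value in $[-\frac12,\frac12]$ at infinitely many points.

For the Gaussian kernel $e^{-|x-x'|^2/2}$, Assumption 3 holds whenever $p\ge2$ and $\mathcal X$ contains the unit ball. Indeed, $g(x)=x_1e^{-|x|^2/2}$ has norm at most one and takes all these values on every centered circle of radius between $0.7$ and $1$ in the first two coordinates. The assumption also holds for the single feature $x_1$ on $[-1,1]^2$.

Define the signal-to-noise ratio $S$ and the error floor $F$ by

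$$S=\frac{B^2}{H\sigma^2},\qquad F=\sigma^2\min\Big\{1,\frac H\ell\log(1+S)\Big\}.$$

The discounted return has variance at most $H\sigma^2$. Thus $S\ge1$ says that this bound does not exceed the squared scale of the values. When $\sigma=0$, terms with the prefactor $\sigma^2$ are read as zero.

### B. Error Bounds

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 on any rollout stream with $\beta\in(0,1]$, $0<\alpha\le1/8$, $K\ge B$ and $\epsilon\le\eta K$. Put $\omega=\max\{1,1/(\beta H)\}$ and*

$$\Lambda=H\Big[5+\log\omega+\frac12\log\Big(1+\frac{K^2}{H\sigma^2}\Big)\Big].$$

*Then*

$$\frac1T\sum_{t<T}\mathbb E\big[(\mathscr BV_t-V_t)(x_t)^2\big]\le\frac{B^2}{\eta T}+\frac{5K\epsilon}\eta+\sigma^2\Big[\Delta^2+9\alpha+\frac1T\sum_{i=1}^n\min\{\ell_i,\Lambda\}\Big]. \tag{5}$$

The proof is in Appendices B and C. The three terms in the bracket are the costs of a mistuned average, of a positive step-size, and of restarts. Example 1 shows that the first is sharp within a factor of four.

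The argument balances two estimates. On any stream, the noise supplies a fixed energy budget, which the Bellman error must share with the scalar $z_t$. Inside a rollout, $z_t$ is also the input to an unstable scalar system with pole $1/\gamma$, whose state stays bounded in mean square. Stabilizing that system takes a fraction $1-\Delta^2$ of the budget, except during roughly the last $\Lambda$ steps. Only the remainder is available to the Bellman error.

**Corollary 1.** *In Theorem 1, take one trajectory, $\beta=1-\gamma$, $\alpha=1/(8\sqrt T)$ and $\epsilon\le\alpha^2\beta K$. Then*

$$\frac1T\sum_{t<T}\mathbb E\big[(V_t-V^\pi)(x_t)^2\big]=O(T^{-1/2}),$$

*with a constant depending only on $\gamma$, $K$ and $\sigma$.*

This error is measured along the path, and the chain need not be stationary or ergodic. We now turn to the minimax problem (2).

**Theorem 2.** *Let Assumptions 1 and 2 hold with $S\ge1$. Run Algorithm 1 on $n$ independent rollouts of length $\ell$ with*

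$$\beta=\max\{1-\gamma,\,1/\ell\},\qquad \alpha=\frac1{8\beta\ell},\qquad K=B,\qquad \epsilon\le\frac B{8n\ell}.$$

*Let $\hat V$ be drawn uniformly from $V_0,V_\ell,\dots,V_{(n-1)\ell}$. Then, for a universal constant $C$,*

$$\mathbb E\,\mathcal E_\mu(\hat V)\le C\,(B^2/n+F).$$

**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $\gamma\ge1/2$. There is a universal constant $c_0>0$ such that, for all $n,\ell,B,\sigma$,*

$$\mathcal R(n,\ell)\ge c_0\,(B^2/n+F).$$

The proofs are in Appendices D and E. Together they show that PKGTD is minimax optimal for all $n$ and $\ell$ whenever $S\ge1$. Its step-sizes depend only on $\gamma$ and $\ell$. When $S<1$, the floor is of order $\min\{\sigma^2,B^2/\ell\}$, and projected TD supplies the missing upper bound as $n\to\infty$.

**Corollary 2.** *Under the hypotheses of Theorem 3, $\lim_{n\to\infty}\mathcal R(n,\ell)$ equals $F$ up to universal constants, for all $\ell,B,\sigma$.*

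The proof is in Appendix F. For $S\ge1$, rollouts shorter than $H\log(1+S)$ thus leave an error of the same order as isolated transitions. Beyond that length, the error falls as $1/\ell$.

**Remark 2 (Memory).** We use only the error budget of the compression, and make no claim about the model order of matching pursuit. For a Gaussian kernel and bounded rewards, one can meet the budget of Theorem 2 by truncating the Taylor expansion of $\phi$ at degree $O(\log T)$. This stores $O(\log^pT)$ coefficients.

## V. Examples

Both examples use one feature $\varphi$, so that $\kappa(x,x')=\varphi(x)\varphi(x')$, and both can be solved exactly.

**Example 1 (Every $\beta\ne1-\gamma$ is biased).** Let $(a_t)$ and $(b_t)$ be independent stationary Markov chains on $\{\pm1\}$, with $\mathbb E[a_{t+1}\mid a_t]=\gamma a_t$ and likewise for $b_t$. Set

$$x_t=(a_t,b_t,b_{t+1}),\qquad \varphi(x_t)=\frac{a_t+b_t}2,\qquad r_t=\sigma\,\frac{a_{t+1}-\gamma a_t}{\sqrt{1-\gamma^2}}.$$

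Then $V^\pi=0$ and the noise variance is $\sigma^2$. The variables $a_t-\gamma a_{t+1}$ are uncorrelated, with variance $1-\gamma^2$. Also $\mathbb E[r_0a_{k+1}]=\sigma\gamma^k\sqrt{1-\gamma^2}$. By (4), the coefficient of $\varphi$ in $h(\theta\varphi)$ is

$$\frac{\sigma\sqrt{1-\gamma^2}\,(\rho-\gamma)}{2(1-\gamma\rho)}-\frac{1-\gamma^2}2\,\theta .$$

Its root satisfies $\theta^2=\sigma^2\Delta^2/(1-\gamma^2)$. The Bellman residual of $\theta\varphi$ is $-\frac\theta2[(1-\gamma^2)a_t+b_t-\gamma b_{t+1}]$. Hence, for $K\ge\sigma\sqrt H$ and the step-sizes of Proposition 1, the left side of (5) tends to

$$\tfrac14(2-\gamma^2)\,\sigma^2\Delta^2\ \ge\ \tfrac14\sigma^2\Delta^2 .$$

The experiment in [1] is deterministic, so this bias could not appear there.

The case $\beta=1$ is the residual gradient method, whose limiting error is at least $\gamma^2\sigma^2/4$. The same holds on independent stationary rollouts of any length. To see this, apply Proposition 1 after a uniform random time shift, and note that for $\beta=1$ the map $h$ depends only on the law of one transition.

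**Example 2 (TD methods pay $B^2$ per restart).** Take the deterministic path $0\to1\to\dots\to\ell$, with state $\ell$ absorbing, and start every rollout at $0$. Let $\varphi$ be the indicator of $\ell$. Choose rewards $B\varphi(x)-\gamma B\varphi(y)$, so that $V^\pi=B\varphi$.

Since $\varphi(x_t)=0$ for all $t$, the iterates of TD($\lambda$) and of the gradient methods GTD2 and TDC [15] stay at their initial value zero. Their Bellman error is $\gamma^2B^2/\ell$ for every $n$. Theorem 2 gives $O(B^2/n)$ for PKGTD. If we also set $\varphi(\ell-1)=\gamma/2$, then unprojected TD(0) with step $\alpha$ multiplies its error by $1+\alpha\gamma^2/4$ on each rollout.

For $S\ge1$ and $\gamma\ge1/2$, even the better of the two classical approaches therefore exceeds $F$, in the worst case, by a factor of order at least $\min\{\ell/H,S\}/\log(1+S)$.

## VI. Conclusion

The scalar in PKGTD removes the double sampling bias by telescoping along the trajectory, and does so exactly when $\beta=1-\gamma$. With the tuning of Theorem 2, the method attains the minimax Bellman error for every rollout length and sample size when $S\ge1$. For $S<1$ we have determined only the limit $n\to\infty$. The finite-sample results require $V^\pi\in\mathcal H$ and rollout lengths fixed in advance. Misspecified value functions and data-dependent truncation remain open.

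## Appendix

Put $u_t=z_{t+1}/\beta$. Then $u_{-1}=0$ and $u_t=\rho u_{t-1}+\delta_t(V_t)$, and the uncompressed step is $\eta u_t\psi_t$. Since $\|\psi_t\|\le2$ and $\Pi_K$ is nonexpansive,

$$\|V_{t+1}-V_t\|\le2\eta|u_t|+\epsilon. \tag{6}$$

The functions $V_{t+1}$ and $\Pi_K[V_t+\eta u_t\psi_t]$ lie in the ball and are within $\epsilon$ of each other. Hence, for every $V$ in the ball,

$$\|V_{t+1}-V\|^2\le\|V_t-V\|^2+2\eta u_t\langle V_t-V,\psi_t\rangle+4\eta^2u_t^2+4K\epsilon. \tag{7}$$

### A. Proof of Proposition 1

Extend the stream to negative times and put $u_t(V)=\sum_{k\ge0}\rho^k\delta_{t-k}(V)$, so that $h(V)=\mathbb E[u_0(V)\psi_0]$. For $f=V-V^\circ$, let $v_t=\sum_{k\ge0}\rho^k\langle f,\psi_{t-k}\rangle$. Then $\langle f,\psi_0\rangle=v_0-\rho v_{-1}$, and stationarity gives

$$-2\langle h(V),f\rangle=2\,\mathbb E[v_0(v_0-\rho v_{-1})]=\mathcal Q(f)+(1-\rho^2)\,\mathbb Ev_0^2\ge\mathcal Q(f). \tag{8}$$

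Divide time into blocks of a fixed length $m$. For the block starting at $j$, define

$$D_j=\sup_{\|V\|\le K}\Big\|\frac1m\sum_{t=j}^{j+m-1}u_t(V)\psi_t-h(V)\Big\|.$$

The map $V\mapsto u_t(V)\psi_t$ is affine. Its constant part is bounded in $\mathcal H$, and its linear part is bounded in Hilbert–Schmidt norm. By the mean ergodic theorem in these two spaces, $D(m):=\mathbb ED_j$ tends to zero as $m\to\infty$.

The implied constants below depend only on $\beta$, $K$ and the reward bound. The sequence $u_t$ is bounded, so by (6) each step moves $V_t$ by $O(\eta)$. Within the block, therefore, $u_t-u_t(V_j)=O(\eta m+\rho^t)$. Sum (7) with $V=V^\circ$. In each block replace $V_t$ by $V_j$ and $u_t$ by $u_t(V_j)$, and apply (8). This gives

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal Q(V_t-V^\circ)\le\frac{K^2}{\eta T}+4K\,D(m)+O\Big(\eta m+\frac\epsilon\eta+\frac mT\Big).$$

Let $T\to\infty$ and then $m\to\infty$.

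For item 1, independence gives $\beta h(V)=\beta\,\mathbb E[\delta_0\psi_0]+\rho\,\mathbb E\delta_0\,\mathbb E\psi_0$. This is $-\frac12$ times the gradient of the stated convex function. Item 2 follows from (4).

For item 3, write an arbitrary test function as $f-\rho\mathsf Pf$, which is possible because $I-\rho\mathsf P$ is invertible. By (4) and the Markov property,

$$\begin{aligned}\langle h(V),f-\rho\mathsf Pf\rangle&=\mathbb E\big[\delta_0\{(f-\rho\mathsf Pf)(x_0)+(\rho-\gamma)f(x_1)\}\big]\\&=\int(\mathscr BV-V)(f-\gamma\mathsf Pf)\,d\mu+(\rho-\gamma)\,\mathbb E\operatorname{Cov}(\delta_0,f(x_1)\mid x_0).\end{aligned}$$

This is $-\frac12$ times the derivative of the stated objective in the direction $f$. ∎

### B. Auxiliary Results and Technical Lemmas

Assume the hypotheses of Theorem 1, and define

$$e_t=V_t-V^\pi,\qquad d_t=\langle e_t,\psi_t\rangle,\qquad \xi_t=\delta_t(V^\pi),\qquad c=(1-4\alpha)(1-\rho^2).$$

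Then $\|e_t\|\le2K$ and $\beta/2\le c\le2\beta$. Given $\mathcal F_t$, the noise $\xi_t$ has mean zero and variance at most $\sigma^2$. The recursion for $u_t$ reads

$$u_t+d_t=\rho u_{t-1}+\xi_t. \tag{9}$$

**Lemma 1.** *With sums over $0\le t<T$,*

$$\sum\mathbb Ed_t^2+c\sum\mathbb Eu_t^2\le\frac{B^2+4K\epsilon T}\eta+\sum\mathbb E\xi_t^2 .$$

*Proof.* Squaring (9) and taking expectations gives

$$2\,\mathbb E[u_td_t]=\mathbb E\xi_t^2+\rho^2\mathbb Eu_{t-1}^2-\mathbb Eu_t^2-\mathbb Ed_t^2 .$$

Insert this into the expectation of (7) with $V=V^\pi$, divide by $\eta$, and sum. Conclude using $u_{-1}=0$, $\|e_0\|\le B$ and $4\eta\le4\alpha(1-\rho^2)$. ∎

**Lemma 2.** *For every rollout $I=\{a,\dots,b\}$ of length $\ell$,*

$$\sum_{t\in I}\big(\mathbb E\xi_t^2-c\,\mathbb Eu_t^2\big)\le\sigma^2\big[(\Delta^2+9\alpha)\ell+\min\{\ell,\Lambda\}\big]+\frac{K\epsilon\ell}\eta .$$

*Proof.* The left side is at most $\sigma^2\ell$. So we may assume $\sigma>0$ and prove the bound with $\Lambda$ in place of the minimum. Define

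$$m_t=\rho u_{t-1}-e_t(x_t),\qquad s_t=u_t-\gamma e_t(y_t),\qquad \zeta_t=(V_{t+1}-V_t)(y_t),\qquad q=1-\gamma\rho .$$

Note that $\beta\le q\le2\omega\beta$. By (9), $s_t=m_t+\xi_t$. Since $m_t$ is $\mathcal F_t$-measurable,

$$\mathbb Es_t^2=\mathbb Em_t^2+\mathbb E\xi_t^2. \tag{10}$$

For $a\le t<b$ we have $x_{t+1}=y_t$, so $m_{t+1}=\rho u_t-e_t(y_t)-\zeta_t$. Eliminating either $e_t(y_t)$ or $u_t$ gives

$$s_t=\gamma m_{t+1}+qu_t+\gamma\zeta_t,\qquad m_{t+1}=\rho s_t-q\,e_t(y_t)-\zeta_t. \tag{11}$$

*Step 1: the state $m_t$ cannot grow much.* Use the second identity in (11), the bound (6), and $|u_t|\le|s_t|+2K$. With $\theta=1-3\beta/4$, these give

$$|m_{t+1}|\le(\rho+2\eta)|s_t|+2Kq+4\eta K+\epsilon\le\theta|s_t|+3Kq .$$

By convexity, $m_{t+1}^2\le\theta s_t^2+9K^2q^2/(1-\theta)$. Iterating with (10),

$$\mathbb Em_b^2-\mathbb Em_a^2\le\frac{\sigma^2}{1-\theta}+\frac{9K^2q^2}{(1-\theta)^2}\le64\,\omega^2(H\sigma^2+K^2)=:(1+M)H\sigma^2, \tag{12}$$

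where the last equality defines $M>0$.

*Step 2: holding it down takes energy.* The first identity in (11), with (6), gives

$$|s_t|\le\gamma|m_{t+1}|+(1+2\alpha)q|u_t|+\epsilon .$$

Put $G=(1+2\alpha)^2q^2/c$, so that $G\ge\beta/2$. Introduce the weights

$$W=\frac{(1+\alpha)G}{1-\gamma^2},\qquad W_t=W+M\gamma^{2(b-t)} .$$

They satisfy $W_t=\gamma^2W_{t+1}+G+\alpha G$. The Cauchy–Schwarz inequality therefore gives, for $a\le t<b$,

$$\frac{s_t^2}{W_t}\le\frac{m_{t+1}^2}{W_{t+1}}+cu_t^2+\frac{\epsilon^2}{\alpha G}. \tag{13}$$

The last term is at most $2\epsilon^2/\eta\le K\epsilon/\eta$. Since $1-\Delta^2=(1-\gamma^2)(1-\rho^2)/q^2$, we also have

$$1\ge\frac1W=\frac{(1-4\alpha)(1-\Delta^2)}{(1+\alpha)(1+2\alpha)^2}\ge1-\Delta^2-9\alpha. \tag{14}$$

Take expectations in (13), apply (10), and sum. The terms in $m_t$ telescope to $\mathbb Em_b^2/W_b-\mathbb Em_a^2/W_a$. This is at most $H\sigma^2$, by (12) and $W_b\ge\max\{W_a,1+M\}$. Thus

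$$\sum_{t=a}^{b-1}\frac{\mathbb E\xi_t^2}{W_t}\le H\sigma^2+c\sum_{t\in I}\mathbb Eu_t^2+\frac{K\epsilon\ell}\eta. \tag{15}$$

*Step 3: removing the weights.* By (14), with $k=b-t$,

$$0\le1-\frac1{W_t}\le\Delta^2+9\alpha+\frac{M\gamma^{2k}}{1+M\gamma^{2k}} .$$

Comparison with an integral gives

$$\sum_{k\ge1}\frac{M\gamma^{2k}}{1+M\gamma^{2k}}\le\frac{\log(1+M)}{2\log(1/\gamma)}\le\frac H2\log(1+M).$$

Add $\mathbb E\xi_b^2+\sum_{t=a}^{b-1}(1-1/W_t)\mathbb E\xi_t^2$ to both sides of (15). The lemma follows because $1+H+\frac H2\log(1+M)\le\Lambda$. ∎

The last lemma bounds the drift of a projected sequence by the partial sums of its steps.

**Lemma 3.** *Let $\|V_a\|\le K$, and let $V_{t+1}=\Pi_K[V_t+v_t]$ for $a\le t\le b$. Put $\Gamma=\max_{a\le j\le k\le b}\|\sum_{t=j}^kv_t\|$. Then $\|V_t-V_a\|\le2\Gamma$ for $a\le t\le b$.*

*Proof.* Write $V_{t+1}=\lambda_t(V_t+v_t)$ with $\lambda_t\in(0,1]$, and let $w_{j,t}=\prod_{i=j}^{t-1}\lambda_i$. Then

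$$V_t=w_{a,t}V_a+\sum_{j=a}^{t-1}w_{j,t}v_j .$$

The weights lie in $(0,1]$ and are nondecreasing in $j$. By Abel summation, the sum has norm at most $\Gamma$.

If $w_{a,t}=1$ we are done. Otherwise let $t'\le t$ be the last index with $\lambda_{t'-1}<1$. Then $w_{a,t'}=w_{a,t}$, and

$$\|V_a\|\le K=\|V_{t'}\|\le w_{a,t}\|V_a\|+\Gamma .$$

Hence $(1-w_{a,t})\|V_a\|\le\Gamma$, which completes the bound. ∎

### C. Proof of Theorem 1 and Corollary 1

Sum Lemma 2 over the rollouts and substitute into Lemma 1. This shows that

$$\bar D:=\frac1T\sum_{t<T}\mathbb Ed_t^2\ \text{ is at most the right side of (5).} \tag{16}$$

Since $(\mathscr BV_t-V_t)(x_t)=-\mathbb E[d_t\mid\mathcal F_t]$, Jensen's inequality proves Theorem 1.

On one trajectory, $e_t(x_t)=d_t+\gamma e_{t+1}(x_{t+1})-\gamma\zeta_t$ for $t<T-1$. Minkowski's inequality gives

$$(1-\gamma)\Big(\sum\mathbb E\,e_t(x_t)^2\Big)^{1/2}\le\Big(\sum\mathbb Ed_t^2\Big)^{1/2}+\Big(\sum\mathbb E\zeta_t^2\Big)^{1/2}+2K .$$

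With the parameters of Corollary 1, $\sum\mathbb Ed_t^2=O(\sqrt T)$ by (16). Also $\sum\mathbb E\zeta_t^2=O(1)$ by (6) and Lemma 1. ∎

### D. Proof of Theorem 2

Here $T=n\ell$, $\eta=1/(8\ell)$, $\alpha\le1/8$, $\epsilon\le\eta B/n$ and $|\rho-\gamma|\le1/\ell$. Fix a rollout $I=\{a,\dots,b\}$. For $a\le j\le k\le b$, summation by parts and (9) give

$$\sum_{t=j}^ku_t\psi_t=u_j\phi(x_j)-\gamma u_k\phi(y_k)+\sum_{t=j+1}^k\big(\xi_t-d_t+(\rho-\gamma)u_{t-1}\big)\phi(x_t).$$

Apply Lemma 3 with $v_t$ equal to $\eta u_t\psi_t$ plus the compression error. Then

$$\Gamma\le\eta\Big(3\max_{t\in I}|u_t|+2\max_{k\in I}\Big\|\sum_{t=a}^k\xi_t\phi(x_t)\Big\|+\sum_{t\in I}|d_t|\Big)+\ell\epsilon .$$

By Doob's inequality, the second maximum has mean square at most $4\ell\sigma^2$. Therefore

$$\mathbb E\Gamma^2\le4\eta^2\Big(9\sum_I\mathbb Eu_t^2+16\ell\sigma^2+\ell\sum_I\mathbb Ed_t^2\Big)+4\ell^2\epsilon^2 .$$

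The function $V_a$ is independent of rollout $I$. Moreover, $|\langle e_a,\psi_t\rangle|\le|d_t|+4\Gamma$ on $I$. By Jensen's inequality,

$$\ell\,\mathbb E\,\mathcal E_\mu(V_a)\le\sum_I\mathbb E\langle e_a,\psi_t\rangle^2\le2\sum_I\mathbb Ed_t^2+32\,\ell\,\mathbb E\Gamma^2 .$$

Sum over the rollouts and divide by $T$. With $\bar U=T^{-1}\sum_{t<T}\mathbb Eu_t^2$, we obtain

$$\mathbb E\,\mathcal E_\mu(\hat V)\le4\bar D+\frac{18\bar U+32\sigma^2}\ell+\frac{2B^2}{n^2}.$$

Lemma 1 gives $\bar D+\beta\bar U/2\le12B^2/n+\sigma^2$. Since $1/(\beta\ell)=\min\{1,H/\ell\}$, it follows that

$$\mathbb E\,\mathcal E_\mu(\hat V)\le4\bar D+C'\Big(\frac{B^2}n+\sigma^2\min\Big\{1,\frac H\ell\Big\}\Big),\qquad \bar D\le\frac{12B^2}n+\sigma^2, \tag{17}$$

with $C'$ universal. So far we have not used $S\ge1$.

That condition gives $F\ge(\log2)\,\sigma^2\min\{1,H/\ell\}$, so (17) settles the case $\ell<H$. If $\ell\ge H$, then $\Delta=0$, $\omega=1$ and $\alpha=H/(8\ell)$. In this case (16) also gives

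$$\bar D\le\frac{13B^2}n+\frac{H\sigma^2}\ell\Big(7+\frac12\log(1+S)\Big).$$

Use the smaller of the two bounds on $\bar D$ in (17). ∎

### E. Proof of Theorem 3

We construct two worlds, labelled $\pm$, with value functions $\pm Bg$. Every point of $\mathcal X$ whose transition is not specified below is absorbing, with reward $\pm(1-\gamma)Bg(x)$. We bound an average risk, so the estimator may be taken deterministic. It suffices to prove the two terms separately.

*Step 1: the term $B^2/n$.* Choose three points at which $g$ equals $0$, $\frac12$ and $-\frac12$. Make the first absorbing, and let the other two form a deterministic cycle. Give each transition the reward $\pm B(g(x)-\gamma g(y))$. A rollout starts on the cycle with probability $1/(2n)$, and at the first point otherwise.

With probability at least $1/2$, no rollout visits the cycle, and the data are the same in both worlds. On the cycle, the two residuals of any function differ by $(1+\gamma)B$, so their squares average at least $B^2/4$. Hence $\mathcal R(n,\ell)\ge B^2/(16n)$.

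*Step 2: two worlds that disagree about which sign is noise.* Fix an integer $1\le k\le\ell$ and a number $0<\tau\le\sigma$ such that

$$B\gamma^k\ge4\tau\sqrt{\min\{k,H\}}. \tag{18}$$

We will prove that, for every $n$,

$$\mathcal R(n,\ell)\ge\frac{\tau^2k}{8\ell}. \tag{19}$$

A state is a triple $(j,f,\iota)$, consisting of a clock $j\in\{0,\dots,\ell\}$, a value $f$, and a label $\iota\in\{1,\dots,N\}$. Rollouts start with $j=0$, $f=0$ and a uniform label. While $j<\ell$, each transition advances the clock and draws a new uniform label independently. A state is *active* if

$$\ell-k\le j<\ell\qquad\text{and}\qquad(|f|+\tau)\,\gamma^{-(\ell-j)}\le B/2 .$$

At an inactive state with $j<\ell$, set $r=0$ and $f'=f/\gamma$. At an active state, use two signs $w^+,w^-$ and set

$$r=\frac\tau2(w^++w^-),\qquad \gamma f'=f+\frac\tau2(w^+-w^-).$$

Before the experiment, draw a table $\Theta(j,\iota)$ of independent fair signs. In world $\pm$, the sign $w^\pm$ is a fresh fair coin, and $w^\mp=\Theta(j,\iota)$. Each world and table define one MDP.

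Every transition preserves the inequality $|f|\gamma^{-(\ell-j)}\le B/2$, and only finitely many triples can be reached. By Assumption 3, we may identify them with distinct points $x\in\mathcal X$ satisfying $Bg(x)=f$. We use the same identification for all worlds and tables.

In world $\pm$, the temporal difference of $\pm Bg$ is $\tau w^\pm$ at active states and zero elsewhere. Its conditional mean is zero and its variance is at most $\sigma^2$. So $V^\pi=\pm Bg$, and Assumption 2 holds for every table.

*Step 3: no function fits both worlds.* The risk is the mean squared residual of $\hat V$ along an additional test rollout. Fix a clock value $j$ with $\ell-k\le j<\ell$. Let $E_j$ be the event that no pair (clock, label) repeats among the training states and the test states up to time $j$. Its probability tends to one as $N\to\infty$.

On $E_j$, no table entry is consulted twice. Hence, after averaging over $\Theta$, the training data and the test rollout through transition $j$ have the same law on $E_j$ in both worlds. It agrees there with the law $\mathbb P_0$ under which all signs are fresh coins.

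Let $A_j$ be the event that $E_j$ holds and the test state $x_j$ is active. Let $R_j=(\mathscr B\hat V-\hat V)(x_j)$. In world $\pm$,

$$R_j^2\ge\mathbf 1_{A_j}\big(\tau w^\mp R_j-\tau^2/4\big).$$

Given the table, both $A_j$ and $w^\mp$ are determined before the test transition. Under the expectation, we may therefore replace $R_j$ on the right by the realized temporal difference $\hat\delta=r+\gamma\hat V(y_j)-\hat V(x_j)$. Averaging over the tables and the two worlds gives

$$\mathbb ER_j^2\ge\mathbb E_0\big[\mathbf 1_{A_j}(r\hat\delta-\tau^2/4)\big]=\frac{\tau^2}4\,\mathbb P_0(A_j).$$

For the equality, note that $y_j$ depends on the current signs only through $w^+-w^-$. Under $\mathbb P_0$, the reward at an active state has mean zero given this difference, and has second moment $\tau^2/2$.

It remains to show that $x_j$ is often active. Write $j=\ell-k+i$, and put $Z_i=\gamma^if_{\ell-k+i}$. Under $\mathbb P_0$ this is a martingale started at zero, with

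$$\mathbb E_0Z_i^2\le\frac{\tau^2}2\sum_{m<i}\gamma^{2m}\le\frac{\tau^2}2\min\{k,H\}.$$

If $x_j$ is inactive, then (18) gives $|Z_i|>B\gamma^k/2-\tau\ge\tau\sqrt{\min\{k,H\}}$. By Chebyshev's inequality, this has probability at most $1/2$. Summing over the $k$ clock values, dividing by $\ell$, and letting $N\to\infty$ proves (19).

*Step 4: choice of parameters.* We may assume $\sigma>0$. If $S\ge1$, take

$$\tau=\frac\sigma{16},\qquad k=\min\Big\{\ell,\Big\lfloor\frac{\log(4\sqrt S)}{\log(1/\gamma)}\Big\rfloor\Big\}.$$

Then $B\gamma^k\ge\sigma\sqrt H/4$, so (18) holds. Because $\gamma\ge1/2$, the ratio inside the floor is at least $2$, and $\log(1/\gamma)\le2/H$. Hence $k\ge\min\{\ell,\frac H8\log(1+S)\}$, and (19) is at least a universal multiple of $F$.

If $S<1$, take $k=\min\{\ell,\lfloor H/2\rfloor\}$ and $\tau=\min\{\sigma,B/(8\sqrt k)\}$. Then $\gamma^k\ge1/2$, so (18) holds. Since $k\ge\min\{\ell,H/4\}$ and $H\sigma^2>B^2$,

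$$\frac{\tau^2k}\ell\ge\frac1{64}\min\Big\{\sigma^2,\frac{B^2}\ell\Big\}\ge\frac F{64}.$$

This completes the proof. ∎

### F. Proof of Corollary 2

The limit exists because $\mathcal R$ is nonincreasing in $n$. Theorem 3 gives the lower bound, and Theorem 2 gives the upper bound when $S\ge1$.

Suppose $S<1$. Then $F\ge(\log2)\min\{\sigma^2,B^2/\ell\}$. By (17), the limit is $O(\sigma^2)$, so it remains to show that it is $O(B^2/\ell)$.

Start from $V^{(1)}=0$, and take one projected TD step for each rollout $I_i$:

$$V^{(i+1)}=\Pi_B\big[V^{(i)}+n^{-1/2}G_i\big],\qquad G_i=\frac1\ell\sum_{t\in I_i}\delta_t(V^{(i)})\,\phi(x_t).$$

For $e=V^{(i)}-V^\pi$, we have the identity

$$2\langle e,\psi_t\rangle\,e(x_t)=\langle e,\psi_t\rangle^2+e(x_t)^2-\gamma^2e(y_t)^2 .$$

Over a rollout, the last two terms sum to at least $-4B^2$. Also $\mathbb E[\xi_te(x_t)]=0$. Therefore

$$2\,\mathbb E\langle G_i,e\rangle\le-\mathbb E\,\mathcal E_\mu(V^{(i)})+4B^2/\ell .$$

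The second moments of $G_i$ are uniformly bounded. Expanding $\|V^{(i+1)}-V^\pi\|^2$ and summing over $i$ gives

$$\frac1n\sum_{i=1}^n\mathbb E\,\mathcal E_\mu(V^{(i)})\le\frac{4B^2}\ell+O(n^{-1/2}).$$

A uniformly chosen iterate thus has the required risk. ∎
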